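# On the Bandwidth in Spectral Clustering: How many right answers are there?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for spectral clustering say that if, at some kernel bandwidth, the data split into cohesive and weakly linked clusters, then the algorithm finds them. They leave open whether another bandwidth could certify different clusters. We determine how often the certified two-way clustering of one data set can change as the bandwidth varies. For large data sets in $\mathbb R^l$, the worst case is $\Theta(\sqrt l)$. In fact, any prescribed sequence of $m$ bipartitions of a fixed number of groups occurs in dimension $O(m^2)$, at bandwidths within one percent of each other. For $n$ points in unrestricted dimension, the worst case is $\Theta(\log n)$ if the diagonal of the affinity matrix is set to zero, and $\Theta(\sqrt{\log n})$ if it is kept.

## 1 Introduction

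Ng, Jordan and Weiss [9] give conditions under which spectral clustering maps the true clusters close to orthogonal unit vectors. They then choose the bandwidth $\sigma$ by searching for a value at which the mapped points are tightly grouped. Their conditions, however, concern a partition *together with* a bandwidth. Could the search meet two unrelated partitions, each with a guarantee that it is the true one? If so, how many could it meet?

For a fixed affinity matrix the situation is well understood. Good clusterings are unique up to small perturbations [8], and spectral methods recover them under weak assumptions [10, 6]. It is also known that the output depends on how the graph is built [7], and its limit as $\sigma\to0$ has been studied [5]. These results do not bound the number of good clusterings across bandwidths, and we know of no earlier bound on that number.

Here we give matching upper and lower bounds. The upper bounds come from regarding $\sigma^2$ as a temperature. The main lower bound uses a sequence of phase transitions to turn the bandwidth into a clock, which opens and closes bridges between clusters on any schedule we choose.

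## 2 Algorithm and assumptions

Given points $s_1,\dots,s_n\in\mathbb R^l$, with repetitions allowed,¹ write $t=1/(2\sigma^2)$. The algorithm of [9] is:

1. Set $A_{xy}=\exp(-t\|s_x-s_y\|^2)$ for $x\ne y$, and $A_{xx}=0$.
2. Set $d_x=\sum_yA_{xy}$, $D=\mathrm{diag}(d_x)$ and $L=D^{-1/2}AD^{-1/2}$.
3. Put the top $k$ eigenvectors of $L$ in the columns of $X$, and scale the rows to unit vectors $Y_1,\dots,Y_n$.
4. Cluster the $Y_x$ by K-means.

The *unit-diagonal variant* sets $A_{xx}=1$ instead.

Consider a partition into clusters of at least two points. For $x$ in a cluster $S$, let $\hat d_x=\sum_{y\in S}A_{xy}$, and let $\mathrm{vol}(S)=\sum_{x\in S}\hat d_x$. Fix $\epsilon>0$ and $0<\delta\le1\le C$.

**Assumption B1.** For each cluster $S$ and each $f:S\to\mathbb R$,
$$\sum_{x,y\in S}A_{xy}(f_x-f_y)^2\ \ge\ \frac{\delta}{\mathrm{vol}(S)}\sum_{x,y\in S}\hat d_x\hat d_y(f_x-f_y)^2 .$$

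Equivalently, the random walk inside $S$ has second eigenvalue at most $1-\delta$. Thus no cluster has a cheap cut.

**Assumption B2.** For every $x$, we have $d_x-\hat d_x\le\epsilon\hat d_x$.

Thus every point sends nearly all its affinity to its own cluster.

**Assumption B3.** For every $x$ in a cluster $S$, we have $\hat d_x\ge \mathrm{vol}(S)/(C|S|)$.

We call a partition *certified at $t$* if B1–B3 hold. B1 and B3 are assumptions A1 and A4 of [9]. The other two assumptions there are, for distinct clusters $S,S'$,
$$\text{A2: }\sum_{x\in S,\,y\in S'}\frac{A_{xy}^2}{\hat d_x\hat d_y}\le\epsilon_1,\qquad \text{A3: }\max_{x\in S}\frac{d_x-\hat d_x}{\hat d_x}\le\frac{\epsilon_2}{F_S},\quad\text{where } F_S^2=\sum_{x,y\in S}\frac{A_{xy}^2}{\hat d_x\hat d_y}.$$
Here $F_S\ge1$, since it is the Frobenius norm of a matrix with eigenvalue 1. So A1–A4 imply B1–B3 with $\epsilon=\epsilon_2$. The weaker assumptions still give a guarantee of the same kind, by a standard argument (cf. [10]).

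**Proposition 1** *If $S_1,\dots,S_k$ is certified at $t$ and $\epsilon\le1$, there are orthonormal $r_1,\dots,r_k$ with*
$$\frac1n\sum_i\sum_{x\in S_i}\|Y_x-r_i\|^2\le 32kC\epsilon/\delta .$$

*Proof.* Apply B1 to functions with zero $\hat d$-mean on each cluster, and use $d_x\le2\hat d_x$. This shows that the $(k+1)$-th smallest eigenvalue of $I-L$ is at least $\delta/2$.

Let $W$ have as columns the normalized vectors $D^{1/2}1_{S_i}$. Each has Rayleigh quotient at most $\epsilon$ for $I-L$, and hence squared distance at most $2\epsilon/\delta$ from the span of $X$. So $\|X-WQ\|_F^2\le4k\epsilon/\delta$ for some orthogonal $Q$.

Let $r_i$ be the rows of $Q$. For $x\in S_i$, row $x$ of $WQ$ is a positive multiple of $r_i$, with squared length at least $1/(2Cn)$. Finish with $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$. ∎

The *distance* between two partitions is the fraction of the $n^2$ ordered pairs that are together in exactly one of them. Bipartitions that differ on a fraction $a$ of the points have distance $2a(1-a)$, so independent balanced bipartitions have distance $1/2$.

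An *$\alpha$-sequence of length $m$* consists of $t_1<\dots<t_m$ and bipartitions $\mathcal S_j$ certified at $t_j$, with consecutive bipartitions at distance at least $\alpha$. We ask how long such a sequence can be.

## 3 Analysis

### 3.1 Informal discussion: Bandwidth as temperature

Normalize the affinities to a distribution on pairs, and define its mean energy and entropy:
$$Z(t)=\sum_{x,y}A_{xy},\qquad p_t=A/Z(t),\qquad E(t)=\sum_{x,y}p_t(x,y)\|s_x-s_y\|^2,$$
$$H(t)=\log Z(t)+tE(t)\in[0,2\log n].$$

To replace one certified clustering by another, $p_t$ must move by a definite amount. Each such move costs entropy, which allows $O(\log n)$ changes.

In dimension $l$ we expect $tE(t)=O(l)$, as for a gas with $l$ degrees of freedom. Then $p_t$ should move appreciably only when $t$ changes by a relative amount of about $1/\sqrt l$. Cohesive clusters have essentially one length scale, so this suggests $O(\sqrt l)$ changes in total.

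### 3.2 The upper bounds

**Theorem 2** *Let $\tau=\delta\alpha^3/(1024\,C^3)$, and suppose $\epsilon\le\tau$. The length of an $\alpha$-sequence satisfies:*

*(a) $m\le1+\tau^{-2}\log n$;*

*(b) $m\le\tau^{-3}\sqrt l$, provided $n\ge\tau^{-l}$;*

*(c) $m\le\tau^{-3}\sqrt{\min(l,\log n)}$ for the unit-diagonal variant.*

*The same bounds hold for partitions into any number of clusters, possibly varying with $j$, if at each $t_j$ we also have*
$$\hat d_x\ge Z/(Cn)\quad\text{for all }x.\tag{1}$$

By (a) and (b), $m=O(l)$ for every $n$. The first step of the proof shows that $p_t$ must move.

**Lemma 3** *In the setting of Theorem 2, let $\mathcal S$ and $\mathcal S'$ be certified at $t$ and $t'$, and have distance at least $\alpha$. Then $\|p_t-p_{t'}\|_{TV}\ge\tau$.*

*Proof.* The two bipartitions agree on at least $\alpha n/2$ points and disagree on at least as many. So their common refinement has cells $U,V$, each of size at least $\alpha n/4$, that are together in exactly one of them. Say that $U\cup V\subseteq S\in\mathcal S$ and that $\mathcal S'$ separates $U$ from $V$.

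At $t'$, one cluster has volume at least $Z(t')/4$, and it contains $U$ or $V$. By B3, the event $\{x\in U\cup V\}$ has $p_{t'}$-probability at least $b=\alpha/(16C)$. If its $p_t$-probability is at most $b/2$, we are done.

Otherwise $\mathrm{vol}(S)\ge bZ(t)/4$ at $t$. Apply B1 to the indicator of a cluster of $\mathcal S'$, and then B3. The pairs separated by $\mathcal S'$ have $p_t$-probability at least
$$2\delta\Big(\frac{\alpha}{4C}\Big)^2\frac{\mathrm{vol}(S)}{Z(t)}\ge2\tau .$$
Their $p_{t'}$-probability is at most $\epsilon\le\tau$.

For general partitions satisfying (1), we may assume that $\alpha n^2/2$ pairs are together in $\mathcal S$ and separated by $\mathcal S'$. Sum B1 over the clusters of $\mathcal S$ and the indicators of the clusters of $\mathcal S'$. The same event then has $p_t$-probability at least $\delta\alpha/(2C^2)\ge2\tau$. ∎

In particular, distant partitions need distinct bandwidths. So Theorem 2 also bounds the number of pairwise distant certified partitions.

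*Proof of Theorem 2.* The function $E$ is nonincreasing. For $t<t'$, direct calculation gives
$$H(t)-H(t')=\mathrm{KL}(p_{t'}\|p_t)+t\,(E(t)-E(t')),$$
$$(t'-t)(E(t)-E(t'))=\mathrm{KL}(p_{t'}\|p_t)+\mathrm{KL}(p_t\|p_{t'}).$$
Thus $H$ is nonincreasing. By Lemma 3 and Pinsker's inequality,
$$H(t_j)-H(t_{j+1})\ge2\tau^2,\qquad (t_{j+1}-t_j)(E(t_j)-E(t_{j+1}))\ge4\tau^2.\tag{2}$$
This proves (a). For the rest, assume $m\ge2$, so that the points do not all coincide.

*A length scale.* One of $\mathcal S_{m-1},\mathcal S_m$ has a cluster $S$ with $|S|\ge\alpha n/4$ and $\mathrm{vol}(S)\ge\alpha Z/(4C)$. Indeed, for bipartitions, one of the two has both clusters of size at least $\alpha n/4$, and we take the cluster of larger volume. Under (1), one of the two keeps $\alpha n^2/2$ pairs together, and we take its largest cluster.

Let $t_*$ be the corresponding $t_j$, and put $E_*=E(t_*)>0$. Applying B1 to each coordinate, and then B3, gives
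$$\frac1{|S|^2}\sum_{x,y\in S}\|s_x-s_y\|^2\le\Lambda E_*,\qquad \Lambda=\frac{4C^3}{\alpha\delta}\le\frac1{256\tau}.\tag{3}$$
Let $T=1/E_*$. By Jensen's inequality over the distinct pairs in $S$,
$$Z(T)\ge(\alpha^2n^2/32)\,e^{-2\Lambda}\ge n^2e^{-1/\tau}.$$
It follows that $H(T)\ge2\log n-1/\tau$ and $TE(T)\le1/\tau$.

By the first inequality in (2), at most $\tau^{-3}/2$ of the steps $[t_j,t_{j+1}]$ lie in $[0,T]$. By the second and Cauchy–Schwarz, at most $\sqrt{t_*E(T)}/(2\tau)$ lie in $[T,t_*]$. At most two steps remain. Hence
$$m\le3+\tfrac12\tau^{-3}+\tfrac12\tau^{-3/2}\sqrt{t_*E_*}.\tag{4}$$

*The energy bound.* By (3), at least half of $S$ lies within $\sqrt{\Lambda E_*}$ of its centroid. Partition this ball into at most $(1+8\sqrt\Lambda)^l\le\tau^{-l/2}$ cells of diameter at most $\sqrt{E_*}/2$.

If $n\ge\tau^{-l}$, then $|S|\ge4\tau^{-l/2}$. By Cauchy–Schwarz, at least $\tau^{l/2}|S|^2/8\ge\tau^{3l/2}n^2$ ordered pairs of distinct indices share a cell. Therefore
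$$2\log n\ge H(t_*)\ge2\log n-\tfrac32l\log(1/\tau)-\tfrac14t_*E_*+t_*E_* .$$
So $t_*E_*\le2l\log(1/\tau)$, and (4) gives (b).

With unit diagonal we have $Z\ge n$, so $t_*E_*\le\log n$. This also gives $t_*E_*\le l\log(1/\tau)$ when $n<\tau^{-l}$. Now (4) gives (c). ∎

## 4 Examples

### 4.1 Every sequence of clusterings occurs

All implied constants in this section are absolute unless a parameter is said to be fixed.

**Theorem 4** *Let $N,M\ge2$ be integers, and let $\chi_1,\dots,\chi_m\in\{\pm1\}^N$ be nonconstant. There is a data set with*
$$l=N+O(M^4m^2),\qquad\log n=O(M^4m^2+\log N),$$
*in which $N$ disjoint groups of equal size cover all but a fraction $e^{-M}$ of the points, and there are $1\le t_1<\dots<t_m\le e^{0.01}$, with the following property. For each $j$, a bipartition that divides the groups according to $\chi_j$ is certified at $t_j$, with*
$$\epsilon=O(MNe^{-2M}),\qquad\delta=\Omega(M^{-3}N^{-2}),\qquad C=O(M^2N^2).$$
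*This holds for either diagonal, and remains true if every point is repeated any fixed number of times.*

Take $N=4$ and $\alpha=0.4$, and let $\chi_j$ alternate between $(+,+,-,-)$ and $(+,-,+,-)$. Fix $M$ so large that $\epsilon\le\tau$ and the error in Proposition 1 is as small as desired. We obtain $m=\Omega(\sqrt l)$ with $n$ arbitrarily large. Without the extra repetitions, we also obtain $m=\Omega(\sqrt{\log n})$. Thus **(b) and (c) of Theorem 2 are tight up to constants**.

The clusterings can also be made pairwise distant. Take random sign vectors with $N=O(\log m)$, and take $M=O(\log N)$. This gives $l^{1/2-o(1)}$ pairwise distant certified clusterings. Here $1/\tau$ is polylogarithmic in $l$, so the upper bound is $l^{1/2+o(1)}$.

The proof has three stages. We build a point set with an abrupt phase transition. We use copies of it to make the effective weight of a point follow a prescribed function of $t$. We then use these weights to switch bridges on and off.

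### 4.2 A clock

For every large $V$, there is a simple 1000-regular graph on $V$ vertices whose second adjacency eigenvalue is at most 100 [3]. The number of edges leaving a vertex set $U$ then satisfies
$$\partial U/1000\ge0.9\,|U|(1-|U|/V).\tag{5}$$
For a coloring $z\in\mathbb Z_q^V$, let $h(z)$ be the fraction of edges whose ends have different colors. Put $\kappa=V\log q$. Consider the Potts distribution $\mu_\beta(z)\propto e^{-\beta\kappa h(z)}$. The mean $\bar h(\beta)$ of $h$ under $\mu_\beta$ decreases with $\beta$.

This model is known to have a first-order transition. We prove the form we need, following the component count in [4].

**Lemma 5** *For a sufficiently large constant $q$ and all large $V$, there is $\beta_c\in[1/2,2]$ such that*
$$\bar h(\beta)\ge0.97\ \text{ for }\beta\le\beta_c-5/\kappa,\qquad\bar h(\beta)\le0.03\ \text{ for }\beta\ge\beta_c+5/\kappa .$$
*For $0<\beta\le3$, every nontrivial character $\xi$ of $\mathbb Z_q^V$ satisfies $|\mathbb E_{\mu_\beta}\xi|\le1-q^{-6}$.*

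*Proof.* Suppose the monochromatic edges of $z$ form $c$ components $U$, counting isolated vertices. Then
$$hV-c=\sum_U(\partial U/1000-1).$$
A singleton contributes 0. By (5), a component with $2\le|U|\le V/2$ contributes at least $|U|/4$.

If no component is larger than $V/2$, the sum is at least $(1-h)V/4$, because the nonsingletons cover at least $(1-h)V$ vertices. A component larger than $V/2$ misses at least $hV/2$ vertices, so by (5) it contributes at least $0.225hV-1$. In both cases,
$$c\le hV-\tfrac15V\min(h,1-h)+1 .\tag{6}$$

There are $2^{500V}$ sets of edges, and each is the monochromatic set of at most $q^c$ colorings. The normalizing constant of $\mu_\beta$ is at least $\max(1,e^{(1-\beta)\kappa})\ge e^{(1-\beta)\kappa h}$. Hence, for all $\beta>0$,
$$\mu_\beta(0.01\le h\le0.99)\le2^{500V}q^{1-V/500}\le0.01 .$$

Now consider the odds $\mu_\beta(h<0.01)/\mu_\beta(h>0.99)$. At $\beta=2$ they are below 1, since the colorings with $h>0.99$ have total weight at most $e^{-0.98\kappa}$. At $\beta=1/2$ they exceed 1, since (6) gives $\mu_\beta(h<0.01)\le2^{500V}q^{1-0.49V}$.

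Let $\beta_c$ be where the odds equal 1. Their logarithm has derivative at least $0.98\kappa$, and $e^{4.9}>100$. The bounds on $\bar h$ follow.

Finally, recoloring one vertex changes the weight by a factor of at most $q^{2\beta}\le q^6$. So the conditional law of any one color, given the others, dominates $q^{-6}$ times the uniform law. Apply this at a coordinate on which $\xi$ depends. ∎

We realize $h$ as a squared distance. Orient the edges, and put
$$\omega(g)=(1000V)^{-1/2}\,(e_{g_u-g_v})_{uv},$$
where $e_c$, for $c\in\mathbb Z_q$, is the standard basis of $\mathbb R^q$. This vector has $O(\kappa)$ coordinates, and
$$\|\rho\,\omega(g)-\rho'\omega(g')\|^2=\tfrac12(\rho-\rho')^2+\rho\rho'\,h(g-g').\tag{7}$$

### 4.3 Programming the weights

**Lemma 6** *Let $K\ge1$. For each $a$ in a finite set of types, let $\gamma_a(1),\dots,\gamma_a(m)\in[0,K]$ be given. Put $t_j=e^{j/(100m)}$. There are a finite abelian group $G$ and maps $\phi_a:G\to\mathbb R^{l_0}$, with $l_0$ and $\log|G|$ both $O(K^2m^2)$, such that*
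$$\Phi^j_{ab}(g-g')=\exp(-t_j\|\phi_a(g)-\phi_b(g')\|^2)$$
*depends only on $g-g'$, and:*

*(i) $\sum_z\Phi^j_{ab}(z)$ is within a factor $e$ of $c_j\,e^{\gamma_a(j)+\gamma_b(j)}$, where $c_j$ does not depend on $a,b$;*

*(ii) $|\sum_z\Phi^j_{ab}(z)\xi(z)|\le(1-q^{-6})\sum_z\Phi^j_{ab}(z)$ for each nontrivial character $\xi$.*

*Proof.* We use $m+1$ clocks, whose transitions interleave the $t_j$. The types differ by tiny changes in the radii of the clocks.

Choose $V$ so that $\kappa=\Theta(K^2m)$, with a sufficiently large constant. Let $\Delta=1/(100m)$ and $G=(\mathbb Z_q^V)^{m+1}$, and set
$$\phi_a(g_0,\dots,g_m)=(\rho_{ai}\,\omega(g_i))_{i=0}^m,\qquad\rho_{ai}=\sqrt{\kappa\beta_c}\;e^{-(i+\theta)\Delta/2+u_{ai}} .$$
The numbers $\theta\in[1/3,2/3]$ and $u_{ai}$ are chosen below. Write
$$\Psi(\zeta)=\log\sum_{z\in\mathbb Z_q^V}e^{-\kappa\beta_ce^\zeta h(z)},\qquad\zeta_p=(p-\theta)\Delta\quad(1-m\le p\le m).$$
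Then $|\zeta_p|\le0.01$, and (7) gives
$$\log\sum_z\Phi^j_{ab}(z)=\sum_{i=0}^m\Psi(\zeta_{j-i}+u_{ai}+u_{bi})-\frac{t_j}2\sum_{i=0}^m(\rho_{ai}-\rho_{bi})^2.\tag{8}$$

*The linear term.* Put
$$B(\zeta)=-\Psi'(\zeta)/(\kappa\beta_c)=e^\zeta\,\bar h(\beta_ce^\zeta),\qquad b_p=B(\zeta_p).$$
Since $\kappa\Delta$ is large, Lemma 5 shows that $\bar h(\beta_ce^{\zeta_p})$ is at least $0.97$ for $p\le0$ and at most $0.03$ for $p\ge1$. As $\bar h$ is monotone,
$$b_0-b_1\ge0.9,\qquad\sum_{p\ne0}|b_p-b_{p+1}|\le0.1 .$$
So the $m\times m$ matrix $Q_{ji}=b_{j-i}-b_{j-i+1}$ is diagonally dominant, and $\|Q^{-1}\|_\infty\le5/4$.

Solve $Qv_a=-\gamma_a/(\kappa\beta_c)$. Put $v_{a0}=v_{a,m+1}=0$ and $u_{ai}=v_{ai}-v_{a,i+1}$. Summation by parts gives
$$\sum_{i=0}^m\Psi'(\zeta_{j-i})\,u_{ai}=\gamma_a(j).$$
Moreover $|u_{ai}|\le w/2$, where $w=10K/\kappa$, whatever the value of $\theta$.

*The remainder.* For all $a,b,j$, the error in linearizing the first sum in (8) is at most
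$$2\kappa w\sum_p\int_{|\zeta-\zeta_p|\le w}|B'(\zeta)|\,d\zeta .\tag{9}$$
Since $\bar h$ is monotone with values in $[0,1]$, we have $\int_{-0.02}^{0.02}|B'|\le2$. If $\theta$ is uniform on $[1/3,2/3]$, the expected number of windows $[\zeta_p-w,\zeta_p+w]$ containing a given $\zeta$ is at most $6w/\Delta$. Hence some $\theta$ makes (9) at most $24\kappa w^2/\Delta=O(K^2m/\kappa)$.

The last term in (8) is $O(m\kappa w^2)=O(K^2m/\kappa)$. By the choice of $\kappa$, the two errors total at most 1. This proves (i), with $\log c_j=\sum_i\Psi(\zeta_{j-i})$.

After normalization, $\Phi^j_{ab}$ is a product of distributions $\mu_\beta$ with $\beta\le3$. So (ii) follows from Lemma 5. ∎

### 4.4 Proof of Theorem 4

*The layout.* Each group will have one bridge to an upper junction and one to a lower junction. Let
$$\Gamma=\{(M,p):|p|<M\}\cup\{(r,\pm M):0\le r<M\}\subset\mathbb Z^2 .$$
A *type* is a triple $a=(\nu,r,p)$ with $1\le\nu\le N$ and $(r,p)\in\Gamma$. Its location is $x_a=re_\nu+pe_0\in\mathbb R^{N+1}$. There are fewer than $4MN$ types. Call $(\nu,M,0)$ a *main* type.

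At stage $j$, a type is *active* if $p\,\chi_j(\nu)\ge0$. Its *label* is $\chi_j(\nu)$ if $r=M$, and $\mathrm{sign}(p)$ otherwise. An active type always has label $\chi_j(\nu)$. We use three facts.

- **(G1)** Every type is within $M-1$ of an active type with the same label. If $r=M$, use $(\nu,M,0)$. Otherwise use the junction $pe_0$, which carries an active type because $\chi_j$ is nonconstant.
- **(G2)** Every type is at distance at least $M$ from all active types with the other label. If $r=M$, compare coordinate $\nu$. Otherwise compare coordinate 0.
- **(G3)** Any two active types with the same label are joined, through their junction, by a path of such types. It has at most $4M$ steps, each of length at most $\sqrt2$.

*The data.* Let $R=\lceil e^{2M^2}\rceil$. For main types, set $n_a=2R^2$ and $\gamma_a(j)=0$. For other types, set $n_a=2$, and set $\gamma_a(j)=2\log R$ when $a$ is active and $\gamma_a(j)=\log R$ when it is not.

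Apply Lemma 6 with $K=2\log R$. The data set has $n_a$ copies of $(x_a,\phi_a(g))$ for each type $a$ and each $g\in G$. The points of the main types form the $N$ groups. The other points are a fraction at most $4M/R^2\le e^{-M}$. The bounds on $l$ and $\log n$ follow from $K=O(M^2)$.

Fix $j$, put $t=t_j$, and partition the points by label. We first treat the unit diagonal. Set
$$J_{ab}=e^{-t\|x_a-x_b\|^2},\qquad w_a=\frac{n_ae^{\gamma_a(j)}}{2R^2},\qquad I_a=\sum_{b:\ \text{same label as }a}w_bJ_{ab}.$$
Then $w_a=1$ for active types, and $w_a=1/R\le e^{-tM^2}$ for the others. By (G1),
$$e^{-t(M-1)^2}\le I_a\le4MN .$$
Divide $A$ by $2R^2c_j$, which does not affect B1–B3. By Lemma 6(i), the total affinity from one point of type $a$ to all points of type $b$ is now within a factor $e$ of $e^{\gamma_a(j)}w_bJ_{ab}$.

*B2.* If $b$ has the other label, then $w_bJ_{ab}\le e^{-tM^2}$, either by (G2) or because $b$ is inactive. Comparing with $I_a$ gives $\epsilon=O(MNe^{-2M})$.

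*B3.* We have $e^{\gamma_a(j)}I_a\ge1$ for every type. For main types this comes from the term $b=a$, and for the others from $e^{\gamma_a(j)}\ge R$. So every $\hat d_x\ge1/e$. A cluster has at least $2R^2|G|$ points, and its volume is at most
$$2eR^2|G|\sum_aw_aI_a\le2eR^2|G|(4MN)^2.$$
Thus $C=O(M^2N^2)$.

*B1.* Consider the transition matrix of the walk inside a cluster. It annihilates functions that sum to zero over the copies of each $(a,g)$. The remaining functions split into invariant subspaces $\{f(a)\xi(g)\}$, one for each character $\xi$ of $G$.

For nontrivial $\xi$, Lemma 6(ii) shows that the induced matrix has absolute row sums at most $1-q^{-6}$. This bounds its eigenvalues.

For trivial $\xi$, we get a walk on types. Up to a common scalar, its edge weights are within a factor $e$ of $W_{ab}=w_aw_bJ_{ab}$. It suffices to bound the gap for $W$, whose degrees are $w_aI_a$.

Let $\mathcal E=\sum_{a,b}W_{ab}(f_a-f_b)^2$, summed over the cluster, and fix an active type $o$ in it. By (G3) and Cauchy–Schwarz, $(f_b-f_o)^2=O(M)\,\mathcal E$ for every active $b$.

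For any $a$, let $b$ be a nearest active type with the same label. By (G1), every term of $I_a$ is at most $J_{ab}$. Therefore
$$w_aI_a(f_a-f_o)^2\le8MN\big[W_{ab}(f_a-f_b)^2+(f_b-f_o)^2\big]=O(M^2N)\,\mathcal E .$$
Summing over $a$ gives $\delta=\Omega(M^{-3}N^{-2})$.

*The zero diagonal.* Every point has a duplicate in its cluster, so deleting the diagonal reduces each $\hat d_x$ by at most half. Thus $\epsilon$ and $C$ at most double. The left side of B1 is unchanged. Its right side equals $2\delta\min_c\sum_x\hat d_x(f_x-c)^2$, which can only decrease.

Finally, multiplying all the $n_a$ by one integer changes none of these estimates. ∎

### 4.5 Unrestricted dimension

With the diagonal set to zero, the algorithm is unaffected by adding a constant to all off-diagonal squared distances. This permits more clusterings, even under the original assumptions of [9].

**Theorem 7** *For all integers $r\ge4$ and $m\ge1$, there are $n=r^{O(m)}$ points in $\mathbb R^{n-1}$ with $m$ bipartitions, each satisfying A1–A4 at its own bandwidth with*
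$$\delta=1/300,\qquad C=13,\qquad\epsilon_1=3/r^4,\qquad\epsilon_2=5/r .$$
*On a fraction at least $1-2/r$ of the points, the $m$ labels are independent and uniform.*

Fixing a large $r$ shows that **(a) of Theorem 2 is tight up to constants**.

*Proof.* We construct nested unweighted graphs, and then realize them as limits of affinity matrices.

Put $q=r^4$ and $n_1=2^mq^{2m+2}$. Each vertex has a level, a class in $\{1,\dots,q\}$, and $m$ signs. The $j$-th sign defines the $j$-th bipartition. There are three kinds of vertex.

- There are $n_1$ *ordinary* vertices of level 0, spread evenly over all combinations of class and signs.
- There are $n_1/r$ *reserve* vertices of level 0, spread evenly over classes, with all signs $+$.
- For each level $1\le j\le m$, sign $s$, and two-element set $P$ of classes, there are $q^{2(m-j)}$ *hubs*. They have class 1, $j$-th sign $s$, and all other signs $+$.

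There are at most $n_1/q^2$ hubs, so the ordinary vertices give the last assertion.

Consider a hub of level $j$ and a vertex of lower level. Give this pair *lifetime* $j$ if their $j$-th signs agree and the vertex's class lies in the hub's set $P$. Failing that, give it lifetime $j-1$ if the vertex is a reserve. All other pairs have lifetime 0. Let $G_j$ consist of the pairs with lifetime at least $j$.

Fix $j$. Call a vertex *low*, *current* or *future* according as its level is below, equal to or above $j$. Put $d_0=(q-1)q^{2(m-j)}$. There are $qd_0$ current vertices and at most $2d_0/q$ future ones. In $G_j$:

- Every edge has a current or future endpoint, and every edge between the clusters has a future endpoint.
- A low vertex has exactly $d_0$ current neighbors, all in its cluster.
- A current vertex has $2n_s/q$ neighbors of level 0, all in its cluster. Here $n_s\ge n_1/2$ is the number of level-0 vertices in that cluster.
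- A future vertex has at least $n_1/r$ neighbors of level 0 in its cluster, and at most $2n_1/q$ neighbors outside it.

So $\hat d_x\ge d_0$ and $(d_x-\hat d_x)/\hat d_x\le2/r^3$ for every $x$. Charging edges to current or future endpoints gives
$$F_S^2\le2(qd_0+2d_0/q)/d_0\le4q,$$
so A3 holds with $\epsilon_2=4/r$. Charging cross edges to future endpoints gives A2 with $\epsilon_1=2/q$. Each cluster has at least $n/4$ vertices and volume at most $3nd_0$, so A4 holds with $C=12$.

For A1, start the walk inside a cluster at a low vertex. In two steps it reaches any given level-0 vertex of that cluster with a different class with probability at least
$$\frac1{2q}\cdot\frac q{3n_s}=\frac1{6n_s}.$$
Any two such two-step laws therefore overlap in mass at least $1/12$. From any other vertex, one step reaches a low vertex with probability at least $1/2$.

So any two three-step laws of the lazy walk, which holds with probability $1/2$, overlap in mass at least $1/192$. Hence $((1+\lambda_2)/2)^3\le1-1/192$, and $1-\lambda_2\ge1/288$.

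Finally, give a pair of lifetime $i$ the squared distance $1+\eta^{i+1}$. For small $\eta>0$, these distances are realized by a perturbed regular simplex in $\mathbb R^{n-1}$. At $t_j=\eta^{-j-1/2}$, the matrix $e^{t_j}A$ tends to the adjacency matrix of $G_j$ as $\eta\to0$. The quantities in A1–A4 are scale invariant and continuous at this limit, so the stated constants hold for small $\eta$. ∎

## 5 Discussion

A recovery guarantee at one bandwidth does not identify a clustering of the data. In high dimension, equally well certified clusterings can be independent of one another and need not form a hierarchy. On the other hand, (2) gives a test that uses only pairwise distances. On any range of bandwidths where $H$ varies by less than $2\tau^2$, all certified bipartitions are within distance $\alpha$ of each other.

The idea of counting the clusterings consistent with a structural property is due to Balcan, Blum and Vempala [1]. The closest work on varying the bandwidth is that of Balcan and Sharma [2], who treat graph-based semi-supervised learning. By choosing pairwise distances individually, as we do in Theorem 7, they make the loss oscillate rapidly with the Gaussian bandwidth and obtain pseudo-dimension $\Omega(n)$. Their labelings need not be good clusterings. The Cauchy–Schwarz step in Theorem 2 follows the analysis of cooling schedules by Štefankovič, Vempala and Vigoda [11]. Here the cohesion of the clusters supplies the dependence on $l$ and avoids extra logarithms.

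Our examples are designed for the worst case and have very large constants, so they make no prediction about typical data. Two questions remain open. The examples of Theorem 4 satisfy B1–B3, and we do not know whether $\sqrt l$ is attained under the stronger A2 and A3. For three or more clusters, our upper bounds use the degree condition (1), and we have not shown that it can be dropped.

## Footnotes

¹ Repeated points in our examples can be separated by a small perturbation, at an arbitrarily small cost in the constants.
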